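# On the High-SNR Capacity of the Band-Limited Wiener Phase Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time channel with Wiener phase noise and additive white Gaussian noise (AWGN). The input is strictly band-limited and has an average power constraint, and the bandwidth of the receiver is unrestricted. For every fixed frequency noise variance $\sigma^2>0$, we show that the capacity per unit bandwidth is $\log \mathsf{SNR}-\Gamma(\sigma)+o(1)$ at high signal-to-noise ratio (SNR). The loss $\Gamma$ is identified, though not in closed form, as the limit of explicit finite-dimensional integrals. It does not vanish with the linewidth: as $\sigma\to0$ it tends to a universal constant $\gamma$, which lies between $1$ and $2.21$ bits. As $\sigma\to\infty$ it grows by exactly one further bit. When $\sigma^2$ scales with the transmit power $P$ as $P^\beta$, the limiting loss is (i) zero for $\beta<-1$, (ii) $\gamma$ for $-1<\beta<0$, and (iii) $\gamma$ plus one bit for $0<\beta<1$.

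## I. Introduction

The capacity of the band-limited AWGN channel is $\log(1+\mathsf{SNR})$ per unit bandwidth. A basic question about phase noise is what replaces this formula when the oscillators are free-running.

Barletta and Rini [1] approach the question through the oversampled Wiener phase noise (OWPN) channel. That model assumes rectangular pulses and omits the fading caused by the receive filter. They ask whether the loss they find is a property of the physical channel, or whether it would disappear with the exact model and other waveforms.

This paper answers the question at high SNR for the exact continuous-time channel, with the transmitter free to use any waveform in its band. The loss that remains is bounded but strictly positive. At least half of it is incurred by an arbitrarily good oscillator.

### Literature Review

• For the *symbol-spaced model*, Lapidoth [2] found the high-SNR capacity, including its constant term. The pre-log is $1/2$. A constant-gap result for all parameters appears in [3].

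• For *multi-sample receivers with rectangular pulses*, Ghozlan and Kramer [4] achieved pre-log $3/4$ in the OWPN model, and Barletta and Kramer [5] did so in continuous time. A matching OWPN converse is given in [6]. It is extended in [1] to linewidths that scale with the power.

• For *envelope detection*, reflecting a zero of a band-limited signal leaves its envelope unchanged [7]. Mecozzi and Shtaif [8] used this to show that discarding the phase of a band-limited received signal costs at most one bit per degree of freedom; see also [9]. Minimum-phase signaling [10] removes the ambiguity. We borrow these ideas. The bound of [8] does not apply here, since the received signal is not band-limited.

Our analysis also uses the principle, due to Clarke and Barron [11], that the asymptotic capacity of a smooth family is governed by its Fisher volume. Here the dimension has to grow with the SNR and the Fisher information degenerates, so a separate proof is needed.

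### Contributions

• **Capacity upper bound:** We bound the rate of every input by the volume of the set of envelopes, weighted by the information that zero reflections can carry through the phase noise. The main difficulty is to show that inputs with deep fades, or with nearly multiple zeros, gain nothing.

• **Capacity lower bound:** We attain this bound with an integrate-and-dump receiver whose sampling rate grows with the power.

• **High-SNR capacity:** For every fixed linewidth, the two bounds give the capacity up to a vanishing term (Theorem 3). We also obtain the limiting loss for $\sigma^2=P^\beta$ when $\beta<1$ and $\beta\neq-1$ (Corollary 2).

### Organization

Sec. II defines the model and Sec. III collects the results we cite. Sec. IV and Sec. V bound the capacity of one block from above and below. Sec. VI derives the waveform capacity, and Sec. VII concludes.

### Notation

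Logarithms are natural and $j=\sqrt{-1}$. Integrals without limits in $t$ are over $[0,1]$. A quadratic form $J[\cdot]$ is identified with its symmetric matrix. For a random element of a Hilbert space, $\|S\|_2=(\mathsf E\|S\|^2)^{1/2}$.

## II. System Model

### A. The Band-Limited Wiener Phase Noise Channel

With the normalization of [1], the output is
$$
\mathrm dY(t)=X(t)e^{j\Theta(t)}\,\mathrm dt+\mathrm dW(t),\qquad \Theta(t)=\Theta(0)+\sigma B(t). \tag{1}
$$
Here $B$, $\Re W$ and $\Im W$ are standard Wiener processes and $\Theta(0)$ is uniform on $[0,2\pi)$. They are independent of each other and of $X$.

The unit of time is the inverse bandwidth. Thus $X\in L^2(\mathbb R)$ has its spectrum in $[-\frac12,\frac12]$. The capacity is
$$
\mathcal C(P,\sigma)=\limsup_{T\to\infty}\frac1T\sup I(X;Y_0^T),\qquad\text{subject to }\ \mathsf E\int_{\mathbb R}|X|^2\,\mathrm dt\le PT .
$$
All our bounds also hold with the limit inferior. The capacity is non-increasing in $\sigma$, because the receiver can add phase noise.

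### B. The Block Channel

Let $n=d+1$. We identify $x\in\mathbb C^n$ with the polynomial $x(z)=\sum_{k=0}^d x_kz^k$, and with the function of $t\in[0,1]$ obtained by setting $z=e^{2\pi jt}$. Write $x^\#(z)=z^d\,\overline{x(1/\bar z)}$. The unit ball $\mathbb B\subset\mathbb C^n$ has volume $V_n=\pi^n/n!$.

The block channel is
$$
\mathrm dY=\sqrt{nP}\,x\,e^{j\Theta}\mathrm dt+\mathrm dW,\qquad \Theta=\Theta(0)+\sigma\sqrt n\,B,\qquad t\in[0,1],\ x\in\mathbb B .
$$
It is (1) over one period of length $n$, with time rescaled. Let $\mathcal C_n(P,\sigma)=\sup I(x;Y)$.

### C. Roots and Labels

Every nonzero $x$ factors as
$$
x(z)=\mu\prod_{i:\,s_i=0}(1-\bar a_iz)\prod_{i:\,s_i=1}(z-a_i),\qquad |a_i|\le1,\quad 1\le i\le d. \tag{2}
$$
We call the $a_i$ the *roots* of $x$ and the $s_i$ their *labels*. The polynomial is minimum-phase if all labels are $0$.

The intensity $f=|x|^2$ does not depend on the labels. It lies in the space $\mathcal T$ of real trigonometric polynomials of degree at most $d$, which has dimension $2n-1$ and carries the $L^2$ norm. By the Fejér–Riesz theorem, every positive $f\in\mathcal T$ is an intensity, and it determines $|\mu|$ and the roots.

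For $|a_i|<1$, changing $s_i$ from $0$ to $1$ adds $2\pi K_{a_i}$ to the derivative of $\arg x$, where
$$
K_a(t)=\frac{1-|a|^2}{|e^{2\pi jt}-a|^2}.
$$
This leads to the *label channel*, with input $s\in\{0,1\}^d$ and output
$$
\mathrm d\Omega=\frac{2\pi}{\sigma\sqrt n}\sum_i s_iK_{a_i}\,\mathrm dt+\mathrm dB . \tag{3}
$$
We denote its capacity by $c(x,\sigma)$ or $c(f,\sigma)$. It depends only on the roots and lies in $[0,d\log2]$. Set $c(f,0)=d\log 2$ and $c(f,\infty)=0$.

### D. The Loss Function

The Fisher information of the envelope in real white noise, in the coordinates $f$ and $x$, is
$$
G_f[h]=\int\frac{h^2}{4f}\,\mathrm dt\quad(h\in\mathcal T),\qquad 
J_x[w]=\int\frac{(\Re\,\bar xw)^2}{|x|^2}\,\mathrm dt\quad(w\in\mathbb C^n=\mathbb R^{2n}).
$$
Let $\mathrm d\nu=\sqrt{\det G_f}\,\mathrm df$ and $\mathcal F=\{f\in\mathcal T:f>0,\ \int f\le1\}$. Define
$$
Z_n(\sigma)=\frac1{V_n}\int_{\mathcal F}e^{c(f,\sigma)}\,\mathrm d\nu,\qquad \Gamma_n(\sigma)=-\frac1n\log Z_n(\sigma). \tag{4}
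$$

We have $J_x=D^{\mathsf T}G_fD$, where $Dw=2\Re\,\bar xw$ is the derivative of $x\mapsto f$. Let $\det' J_x$ be the product of the $2n-1$ largest eigenvalues, so that $\det'J_x=\det G_f\det DD^{\mathsf T}$. Almost every fiber of $x\mapsto f$ consists of $2^d$ circles of length $2\pi\|x\|$. For $g\ge0$ that depends only on $(f,s)$, the coarea formula therefore gives
$$
\int g\,\sqrt{\det{}'J_x}\,\mathrm dx=\int 2\pi\|x\|\sum_s g(f,s)\,\mathrm d\nu. \tag{5}
$$
Under scaling of $x$, the measure $\nu$ is homogeneous of degree $2n-1$ and $c$ is invariant.

## III. Known Results

### A. Gaussian Channels

If the receiver knows $\Theta$, the capacity of (1) is $\log(1+P/2)$ [12, Ch. 8].

Let $W$ be standard white noise, independent of a signal $S$ with $\|S\|_2<\infty$. By the I-MMSE relation [13], $I(S;\sqrt qS+W)$ is concave in $q$ and is at most $q\|S\|_2^2/2$. In particular,
$$
c(f,\sigma)\le c(f,\sigma')\le(\sigma/\sigma')^2c(f,\sigma)\qquad(0<\sigma'\le\sigma). \tag{6}
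$$

### B. Orthogonal Polynomials

Given $|\alpha_1|,\dots,|\alpha_d|<1$, let
$$
\Phi_0=1,\qquad\Phi_k(z)=z\Phi_{k-1}(z)+\alpha_kz^{k-1}\overline{\Phi_{k-1}(1/\bar z)}. \tag{7}
$$

**Proposition 1 (Bernstein–Szegő weights [14]).** *The map $\alpha\mapsto\Phi_d$ is a bijection onto the monic polynomials whose zeros $a_1,\dots,a_d$ lie in the open unit disk. The monic orthogonal polynomials of the weight $|\Phi_d|^{-2}$ are $\Phi_0,\dots,\Phi_d,z\Phi_d,\dots$, and the one of degree $k$ has squared norm $\prod_{k<i\le d}(1-|\alpha_i|^2)^{-1}$. Every Toeplitz determinant of this weight of size at least $d$ equals $1/R$, where*
$$
R=\prod_{k=1}^d(1-|\alpha_k|^2)^k=\prod_{i,k=1}^d(1-a_i\bar a_k).
$$

## IV. Capacity Upper Bound

In this section and the next, $P\to\infty$, and for a fixed $b\in(0,1)$,
$$
\log^5P\le n\le\log^{13}P,\qquad P^{-b}\le\sigma^2\le P^b .
$$
All estimates are uniform in these ranges. Put $\ell=\log n$, and call $\sigma$ *moderate* if $|\log\sigma|\le2\ell^5$. We use four scales, each smaller than every fixed power of the one before:
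$$
y=e^{-\ell^4},\qquad\theta=e^{-\ell^{12}},\qquad\rho=e^{-\ell^{13}},\qquad\kappa=e^{-\sqrt{\log P}}=P^{-o(1)} .
$$

### A. Preliminaries

The first lemma evaluates (4). Its coefficients have the laws that appear in the Killip–Nenciu model [15] of the circular ensemble with Dyson index $3$.

**Lemma 1 (Volume of the envelopes).** *In (7), let the $\alpha_k$ be independent and circularly symmetric, with $|\alpha_k|^2\sim\mathrm{Beta}(1,3k/2)$. Then*
$$
Z_n(\sigma)=\frac{n\,3^{-d}}{\pi(2n-1)}\,\mathsf E\Big[\|\Phi_d\|^{-(2n-1)}e^{c(\Phi_d,\sigma)}\Big]. \tag{8}
$$
*Moreover,*
$$
\log2-o(1)\le\Gamma_n(0)\le\Gamma_n(\sigma)\le\Gamma_n(\infty)\le\log2+\tfrac53\log\tfrac52+o(1). \tag{9}
$$
*In particular, $Z_n(\sigma)\ge e^{-3n}$ for large $n$.*

*Proof:* See Appendix A. ∎

The next lemma is a continuity estimate of the kind studied in [16].

**Lemma 2 (Perturbation of the signal).** *If $W$ is standard white noise independent of $(M,S,S')$, then*
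$$
|I(M;S+W)-I(M;S'+W)|\le\|S-S'\|_2\,(\|S\|_2+\|S'\|_2).
$$

*Proof:* Let $\mathcal I(S)=I(S;S+W)$. Split the noise into independent parts of variances $1-q$ and $q$, and observe $S'$ and $S-S'$ separately in them. By Sec. III-A,
$$
\mathcal I(S)\le\frac{\mathcal I(S')}{1-q}+\frac{\|S-S'\|_2^2}{2q}.
$$
Optimizing over $q$ and using symmetry gives $|\sqrt{\mathcal I(S)}-\sqrt{\mathcal I(S')}|\le\|S-S'\|_2/\sqrt2$. Since $\mathcal I(S)\le\|S\|_2^2/2$, the difference $|\mathcal I(S)-\mathcal I(S')|$ is at most half the claimed bound. The same argument applies conditionally on $M$. Finally, $I(M;S+W)=\mathcal I(S)-I(S;S+W\mid M)$. ∎

If $|a|,|a'|\le1-y/2$, then $K_a\le4/y$ and $|K_a-K_{a'}|\le8|a-a'|/y^2$. Lemma 2 therefore gives the first of two properties of (3).

**(P1)** For moderate $\sigma$, moving such roots by $O(e^{-5\ell^5})$ changes the mutual information by $o(1)$. The displacements may depend on the input.

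**(P2)** Deleting one root lowers $c$ by an amount between $0$ and $\log2$. This follows by fixing, or by revealing, its label.

Define the *slope* of the root $a_i$ as $|x'(a_i)|$ if $s_i=1$, and as $|(x^\#)'(a_i)|$ if $s_i=0$.

**Lemma 3 (Stability of the roots).**

*(a) For $0<\eta<1$, the set of $x\in2\mathbb B$ with at least $r$ slopes at most $\eta$ has volume at most $e^{O(n\ell)}\eta^rV_n$. The same holds for the set with at least $r$ roots satisfying $1-|a_i|\le\eta$.*

*(b) Let $v\in2\mathbb B$ and $\|x-v\|\le\rho^3$. Each root $a$ of $v$ with slope greater than $\theta$ has a partner among the roots of $x$, within distance $3\rho$. Distinct roots have distinct partners. If $1-|a|>\rho$, the partner has the same label.*

*Proof:* See Appendix B. ∎

Call $v$ *tame* if it has no root on the circle and at most $n/\ell^6$ of its slopes are at most $\theta$. By Lemma 3(a),
$$
\mathrm{vol}\{v\in2\mathbb B\text{ not tame}\}\le e^{O(n\ell)-n\ell^6}V_n. \tag{10}
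$$

Call $x$ *$\eta$-regular* if $p=xx^\#$ satisfies $|p|+|p'|\ge\eta$ on the closed unit disk. Since $p=z^df$ on the circle, this is a property of the intensity. Let $Z_n^{\rm reg}$ be defined as in (4), with the integral restricted to $\kappa^{51}$-regular intensities.

**Lemma 4 (Regular polynomials).** *If $x\in2\mathbb B$ is $\eta$-regular, with $\eta<1$, then $\min_t|x|$, all $1-|a_i|$, and the $2n-1$ largest eigenvalues of $J_x$ are at least $(\eta/n)^{O(1)}$.*

*Proof:* See Appendix B. ∎

In a deep fade, the component of the signal in quadrature to the envelope may also be informative. The converse therefore produces the larger form
$$
\tilde J_v[w]=J_v[w]+\int\Big(\frac{\kappa^2}{|v|^2+\kappa^2}\Big)^2\frac{(\Im\,\bar vw)^2}{|v|^2}\,\mathrm dt+\kappa\|w\|^2 .
$$
It satisfies $J_v+\kappa I\le\tilde J_v\le(1+\kappa)I$. Its determinant can greatly exceed $\det'J_v$ at individual points. The following lemma shows that this makes no difference after integration.

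**Lemma 5 (Degenerate inputs give no gain).** *Let $\mathbb B'=(1+\frac1n)\mathbb B$, and let $\mathcal R$ be the set of $\kappa^{50}$-regular $x\in(1+\frac2n)\mathbb B$. Let $g:\mathbb B'\to[0,2^n]$ and $g^+:\mathcal R\to[0,\infty)$ be measurable, with $g^+(x)\ge g(v)$ whenever $\|x-v\|\le\rho^3$. Then*
$$
\int_{\mathbb B'}g\sqrt{\det\tilde J_v}\,\mathrm dv\le e^{O(n/\ell)}\int_{\mathcal R}g^+\sqrt{\det{}'J_x}\,\mathrm dx+e^{-9n}V_n .
$$

*Proof:* See Appendix C. ∎

### B. Main Result

**Theorem 1 (Capacity upper bound).** *For moderate $\sigma$,*
$$
\tfrac1n\mathcal C_n(P,\sigma)\le\log(P/2)-\Gamma_n(\sigma)+O(1/\ell).
$$
*For all $P^{-b}\le\sigma^2\le P^b$, the same bound holds with $\Gamma_n(0)$ in place of $\Gamma_n(\sigma)$.*

*Proof:* Obtain $x^\flat$ from the input $x$ by resetting to $0$ the label of every root with $1-|a_i|\ge y$. Then $x=x^\flat A$, where $|A|=1$ on the circle. For $x=0$, take $A=1$.

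Split the phase noise as $\Theta_1+\Theta_2$, with variance parameters $\sigma^2$ and $(n-1)\sigma^2$ and independent uniform initial values. Put
$$
\mathrm dY_1=\sqrt{nP}\,x^\flat e^{j\Theta_1}\mathrm dt+\mathrm dW,\qquad Y_2=Ae^{j\Theta_2}.
$$
Given $x$, these outputs are independent, and $Y_2\,\mathrm dY_1$ has the law of $\mathrm dY$.

Partition $\mathbb R^{2n}$ into cubes $Q$ of side $\delta_0=P^{-2/5}$. Revealing the cube that contains $x^\flat$ gives
$$
e^{\mathcal C_n}\le\sum_Q e^{R_{\|}(Q)+R_\angle(Q)}. \tag{11}
$$
The sum runs over the cubes that contain some $x^\flat$, all of which lie in $\mathbb B'$. The quantities $R_\|(Q)$ and $R_\angle(Q)$ are the suprema of $I(x;Y_1)$ and $I(x;Y_2)$ over inputs with $x^\flat\in Q$.

• *Rate of the amplitude channel:* Fix any nonzero $v\in Q$, write $x^\flat=v+w$, and let
$$
\varphi=\frac{\Im\,\bar vw}{|v|^2+\kappa^2}.
$$
Give the receiver $e^{j(\varphi+\Theta_1)}$. Its initial value is uniform and carries no information. After derotating $Y_1$, the receiver sees in white noise the signal
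$$
\big(\sqrt{nP}\,(x^\flat e^{-j\varphi}-v),\ \dot\varphi/\sigma\big).
$$
This signal has norm at most $P^{1/10+o(1)}$. Replacing its first component by $\sqrt{nP}(w-jv\varphi)$ changes it by at most $P^{-3/10+o(1)}$. By Lemma 2, the information changes by $o(1)$.

The new signal is linear in $w$. Its squared norm is at most $nP\tilde J_v[w]$, because
$$
\|w-jv\varphi\|^2=\tilde J_v[w]-\kappa\|w\|^2,\qquad\|\dot\varphi\|^2/\sigma^2\le P^{b+o(1)}\|w\|^2\le nP\kappa\|w\|^2 .
$$
The linear channel is therefore a degraded version of $w\mapsto w+N$, with $N\sim\mathcal N(0,(nP\tilde J_v)^{-1})$.

Each coordinate of $w$ lies in an interval of length $\delta_0$. Each coordinate of $N$ has standard deviation at most $\delta_0/n^4$. Compare the sum with the density proportional to $\exp(-n^2\,\mathrm{dist}/\delta_0)$, where $\mathrm{dist}$ is the distance to the interval. This bounds the entropy of each coordinate of $w+N$ by $\log\delta_0+O(n^{-2})$. Subtracting $h(N)$ yields
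$$
e^{R_\|(Q)}\le2\Lambda\,\mathrm{vol}(Q)\sqrt{\det\tilde J_v},\qquad\Lambda=\Big(\frac{nP}{2\pi e}\Big)^n. \tag{12}
$$
By Stirling's formula, $\log(\Lambda V_n)=n\log(P/2)+O(\ell)$.

The derivation of (12) did not use the labels of $x^\flat$, so it applies equally to cubes containing $x$ itself. Average over $v\in Q$ and sum over those cubes. Lemma 5 with $g=g^+=1$, followed by (5), then proves the second assertion of the theorem. From now on, $\sigma$ is moderate.

• *Rate of the phase channel:* The output $Y_2$ is equivalent to (3) with $n-1$ in place of $n$, where only roots with $1-|a_i|\ge y$ can have label $1$. The roots now depend on the input.

Suppose that $v\in Q$ is tame. By Lemma 3(b), all but $n/\ell^6$ roots of $x^\flat$ are partners of roots of $v$. In the signal, replace each partner by the corresponding root of $v$. Round the other roots that occur to a grid of spacing $e^{-5\ell^5}$. By (P1), the information changes by $o(1)$.

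The list of rounded roots has entropy $O(\ell^5n/\ell^6)$. Given this list, what remains is the label channel of $v$. Using (6) to restore $n$ in place of $n-1$,
$$
R_\angle(Q)\le c(v,\sigma)+O(n/\ell). \tag{13}
$$
For an arbitrary cube, rounding all the roots gives $R_\angle(Q)=O(n\ell^5)$.

• *Sum over the cubes:* By (10), the cubes in which less than half the volume is tame contribute at most $\Lambda V_ne^{O(n\ell^5)-n\ell^6}$ to (11). In every other cube, average (12) and (13) over the tame points. Let $\mathcal A$ be the set of tame points in the cubes of (11). Then
$$
e^{\mathcal C_n}\le\Lambda\big(e^{O(n/\ell)}\mathcal S+e^{-9n}V_n\big),\qquad\mathcal S=\int_{\mathcal A}e^{c(v,\sigma)}\sqrt{\det\tilde J_v}\,\mathrm dv. \tag{14}
$$

Remove from $\mathcal A$ the points that have more than $n/\ell^2$ roots within $2y$ of the circle. By Lemma 3(a), they contribute at most $e^{-9n}V_n$ to $\mathcal S$.

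For a remaining $v$, all but $2n/\ell^2$ roots have slope above $\theta$ and lie farther than $2y$ from the circle. Their partners in the nearby $x^\flat$ have label $0$, so these roots have label $0$ as well. Now let $x\in\mathcal R$ satisfy $\|x-v\|\le\rho^3$. By Lemma 3(b), (P1) and (P2), $x$ has at most $2n/\ell^2$ labels equal to $1$, and
$$
c(v,\sigma)\le c(x,\sigma)+O(n/\ell^2).
$$

Apply Lemma 5 with $g^+=e^{c+O(n/\ell^2)}$ on the polynomials with at most $2n/\ell^2$ labels equal to $1$, and $g^+=0$ elsewhere. In (5), only $e^{O(n/\ell)}$ label vectors then contribute. Rescaling $\mathcal R$ into $\mathbb B$ costs a bounded factor and leaves its points $\kappa^{51}$-regular. Hence
$$
\mathcal S\le V_n\big(e^{O(n/\ell)}Z_n^{\rm reg}(\sigma)+e^{-8n}\big). \tag{15}
$$
Since $Z_n^{\rm reg}\le Z_n$ and $Z_n\ge e^{-3n}$, the theorem follows from (14) and (15). ∎

**Corollary 1 (Regular intensities suffice).** *For moderate $\sigma$, and for $\sigma=\infty$, we have $Z_n(\sigma)\le e^{O(n/\ell)}Z_n^{\rm reg}(\sigma)$.*

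*Proof:* The proof of (15) also applies with $c=0$. The set $\mathcal A$ contains every tame minimum-phase $v\in\mathbb B$, and $\det\tilde J_v\ge\kappa\det'J_v$. By (5), homogeneity, (10) and (15),
$$
Z_n\le e^{O(n/\ell)}\big(Z_n^{\rm reg}+e^{-8n}\big).
$$
The last term can be absorbed because $Z_n\ge e^{-3n}$. ∎

## V. Capacity Lower Bound

The receiver estimates the intensity from sample energies, as in [4] and [1]. It weights the samples so as to attain the Fisher information $G_f$. It then reads the labels from the sample phases.

**Theorem 2 (Capacity lower bound).** *For moderate $\sigma$,*
$$
\tfrac1n\mathcal C_n(P,\sigma)\ge\log(P/2)-\Gamma_n(\sigma)-O(1/\ell).
$$
*For all $P^{-b}\le\sigma^2\le P^b$, the same bound holds with $\Gamma_n(\infty)$ in place of $\Gamma_n(\sigma)$. Both bounds are attained by inputs with $\mathsf E|x(t)|^2\le1$ for every $t$.*

*Proof:* For the first bound, draw $f$ from the $\kappa^{51}$-regular part of $\mathcal F$, with law proportional to $e^{c(f,\sigma)}\mathrm d\nu$. Given $f$, draw the labels from a capacity-achieving law for (3). For the second bound, replace $c$ by $0$ and set all labels to $0$.

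The law of $f$ is invariant under time shifts, which gives the claim about $\mathsf E|x(t)|^2$. By Lemma 4, $f_{\min}\le f\le n$ for a deterministic $f_{\min}=P^{-o(1)}$. We use
$$
I(x;Y)\ge I(f;Y)+I(s;Y\mid f).
$$

Let $\epsilon=(1-b)/4$. Divide the block into slots of length $\tau=1/\lceil P^{1-\epsilon}\rceil$, starting at times $t_k$. Write $\tilde O(a)$ for a random quantity whose $L^q$ norm is at most $aP^{o(1)}$ for each fixed $q$. The normalized samples are
$$
U_k=\frac1{\tau\sqrt{nP}}\int_{t_k}^{t_k+\tau}\mathrm dY=x(t_k)e^{j\Theta(t_k)}F_k+\varsigma W_k+\tilde O(\tau).
$$
Here $\varsigma^2=1/(nP\tau)=P^{-\epsilon+o(1)}$, the $W_k$ are i.i.d. $\mathcal{CN}(0,2)$, and $F_k$ is the slot average of $e^{j(\Theta-\Theta(t_k))}$.

The $F_k$ are i.i.d. The quantity $1-|F_k|^2$ is at most the slot average of $(\Theta-\Theta(t_k))^2$, which is $\tilde O(P^{-3\epsilon})$.

• *Rate of the amplitude channel:* Let $\phi=\mathsf E|F_k|^2$, and let $E(t)$ equal $(|U_k|^2-2\varsigma^2)/\phi$ on slot $k$. Then
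$$
E=f+\xi+\tilde O(\tau),
$$
where $\xi$ is a step function. Given $x$, its values are independent, centered and $\tilde O(\varsigma)$. Their variances are
$$
\frac{4\varsigma^2\phi f(t_k)+4\varsigma^4+f(t_k)^2\,\mathrm{Var}|F_k|^2}{\phi^2}=4\varsigma^2f(t_k)\,\big(1+o(1/n)\big). \tag{16}
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $f_0$ be $\Pi E$ clipped to $[f_{\min},n]$. Rosenthal's inequality gives
$$
\|f_0-f\|_\infty=\tilde O(\sqrt\tau\varsigma+\tau)=\tilde O(P^{-1/2}).
$$
Define $G_{f_0}$ by the formula for $G_f$, and set $\hat f=G_{f_0}^{-1}\Pi\big(E/(4f_0)\big)$. Since $\|\xi\|=\tilde O(P^{-\epsilon/2})$,
$$
G_{f_0}(\hat f-f)=\Pi\frac{E-f}{4f_0}=\Pi\frac{\xi}{4f}+\tilde O(P^{-1/2-\epsilon/2}).
$$

By (16) and the Cauchy–Schwarz inequality on each slot, the conditional covariance of $\Pi(\xi/(4f))$ is at most $(1+o(1/n))\,G_f/(nP)$. Also, each of $G_{f_0}$ and $G_f$ is at most $1+\tilde O(P^{-1/2})$ times the other. Therefore
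$$
nP\,\mathsf E\,G_{f_0}[\hat f-f]\le2n-1+o(1).
$$
Comparing the posterior of $f$ with $\mathcal N(\hat f,(nPG_{f_0})^{-1})$ gives
$$
h(f\mid Y)\le\frac{2n-1}2\log\frac{2\pi e}{nP}-\frac12\mathsf E\log\det G_f+o(1).
$$
By construction,
$$
h(f)=\log(V_nZ_n^{\rm reg})-\mathsf E\,c-\tfrac12\mathsf E\log\det G_f.
$$
Subtracting,
$$
I(f;Y)\ge n\log(P/2)+\log Z_n^{\rm reg}-\mathsf E\,c-O(\log P). \tag{17}
$$
With $c=0$, (17) and Corollary 1 prove the second bound.

• *Rate of the phase channel:* Let $\sigma$ be moderate. Consider the event that every $|\varsigma W_k|$, and the oscillation of $\Theta$ on every slot, is at most $P^{-2\epsilon/5}$. Its complement has probability smaller than any power of $1/P$. On this event, unwrapping $\arg U_k$ recovers the increments of $\arg x+\Theta$ to within $P^{-\epsilon/3}$. The unwrapped sequence is always $O(1/\tau)$.

Given $f$, subtract the phase of its minimum-phase factor and divide by $\sigma\sqrt n$. This yields an estimate of the output of (3) with
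$$
\|\hat\Omega-\Omega\|_\infty=\tilde O(P^{-\epsilon/3}).
$$

Let $u$ and $\hat u$ list the real Fourier coefficients of $\mathrm d\Omega$ and $\mathrm d\hat\Omega$ up to order $m=\lceil P^{\epsilon/10}\rceil$. Then $\|u\|=\tilde O(m^{1/2})$. Integration by parts gives $\|\hat u-u\|=\tilde O(m^{3/2}P^{-\epsilon/3})$.

Add independent white noise of variance $1/n$ to each vector. By Lemma 2, their informations about $s$ then differ by $o(1)$. The Fourier coefficients of $K_a$ have modulus $|a|^{|k|}$, and $1-|a_i|\ge P^{-o(1)}$, so the truncation at order $m$ also costs $o(1)$. By concavity, the added noise divides the information by at most $1+1/n$. Hence
$$
I(s;Y\mid f)\ge\mathsf E\,c-O(1).
$$
Adding this to (17) and using Corollary 1 proves the first bound. ∎

## VI. High-SNR Capacity

### A. Fixed Linewidth

Blocks of polylogarithmic length can be separated with negligible cost in time and bandwidth. This transfers Theorems 1 and 2 to the channel (1).

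**Lemma 6 (From blocks to waveforms).** *Let $\log^6P\le n\le\log^{12}P$ and $P^{-b}\le\sigma^2\le P^b$, with $b\in(0,1)$ fixed. Uniformly in these ranges,*
$$
\Gamma_n(0)-O(1/\ell)\le\log(P/2)-\mathcal C(P,\sigma)\le\Gamma_n(\infty)+O(1/\ell).
$$
*If $|\log\sigma|\le\ell^5$, both $\Gamma_n(0)$ and $\Gamma_n(\infty)$ can be replaced by $\Gamma_n(\sigma)$.*

*Proof:* See Appendix D. ∎

**Theorem 3 (High-SNR capacity).** *Let $\Phi_{n-1}$ be the random polynomial of Lemma 1. For every fixed $\sigma\in(0,\infty)$, the limit*
$$
\Gamma(\sigma)=\log3-\lim_{n\to\infty}\frac1n\log\mathsf E\Big[\|\Phi_{n-1}\|^{-(2n-1)}e^{c(\Phi_{n-1},\sigma)}\Big]
$$
*exists, and as $P\to\infty$,*
$$
\mathcal C(P,\sigma)=\log\frac P2-\Gamma(\sigma)+O\Big(\frac1{\log\log P}\Big).
$$
*The function $\Gamma$ is continuous and non-decreasing, with*
$$
\lim_{\sigma\to0}\Gamma(\sigma)=\gamma,\qquad\lim_{\sigma\to\infty}\Gamma(\sigma)=\gamma+\log2,
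$$
*where*
$$
\gamma=\log\frac32-\lim_{n\to\infty}\frac1n\log\mathsf E\,\|\Phi_{n-1}\|^{-(2n-1)},\qquad\log2\le\gamma\le\frac53\log\frac52 .
$$

*Proof:* Let $n$ be large and $|\log\sigma|\le\log^5n$. Choose $\log P=n^{1/6}$. Lemma 6 applies with this $P$ to every block length $n'\in[n,n^2]$, so $|\Gamma_n(\sigma)-\Gamma_{n'}(\sigma)|=O(1/\log n)$. These errors are summable along $n,n^2,n^4,\dots$. Hence $\Gamma_n(\sigma)$ converges, and
$$
|\Gamma_n(\sigma)-\Gamma(\sigma)|=O(1/\log n)\qquad\text{uniformly for }|\log\sigma|\le\log^5n. \tag{18}
$$
The formula for $\Gamma$ follows from (8), and the capacity expansion from Lemma 6. Monotonicity and continuity follow from (6).

For the two limits, consider minimum-phase $x\in\mathbb B$. By Lemma 3(a), outside a set of volume $e^{O(n\ell)-n\ell^2}V_n$, all but $2n/\ell^2$ roots have both slope and distance from the circle greater than $y$. Call these roots good. By (5), the exceptional set contributes negligibly to $Z_n$.

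Take $\sigma=e^{\ell^5}$. The part of the signal in (3) due to good roots has energy $o(1)$. By (P2), $c=O(n/\ell^2)$.

Take $\sigma=e^{-\ell^5}$. For a good root $a_i$, the polynomial $q_i=x^\#/(z-a_i)$ has norm at most $n^{O(1)}$. Poisson's formula gives $\int q_iK_{a_k}\,\mathrm dt=q_i(a_k)$. This vanishes for $k\ne i$, and its modulus exceeds $y$ for $k=i$. Correlating (3) with $q_i$ thus recovers $s_i$ with error probability $o(n^{-2})$. By Fano's inequality, $c=d\log2-O(n/\ell^2)$.

Together with (18), these estimates give
$$
\Gamma_n(0)=\Gamma(e^{-\ell^5})+o(1),\qquad\Gamma_n(\infty)=\Gamma(e^{\ell^5})+o(1).
$$
Both right-hand sides converge, since $\Gamma$ is monotone and bounded. By definition, $\Gamma_n(\infty)-\Gamma_n(0)=\frac dn\log2$. The formula and the bounds for $\gamma=\lim\Gamma_n(0)$ follow from (8) and (9). ∎

### B. Linewidth Scaling with the Power

We now use the parametrization $\sigma^2=P^\beta$ of [1].

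**Corollary 2 (The three regimes).** *The capacity loss relative to the AWGN channel satisfies*
$$
\lim_{P\to\infty}\Big[\log\Big(1+\frac P2\Big)-\mathcal C(P,P^{\beta/2})\Big]=
\begin{cases}0,&\beta<-1,\\ \gamma,&-1<\beta<0,\\ \gamma+\log2,&0<\beta<1.\end{cases}
$$
*For $\beta=0$ the limit is $\Gamma(1)$.*

*Proof:* For $|\beta|<1$, Lemma 6 places every limit point in $[\gamma,\gamma+\log2]$. If $\beta<0$, monotonicity in $\sigma$ bounds the limit points above by $\Gamma(\sigma_0)$ for every fixed $\sigma_0$. If $\beta>0$, it bounds them below by $\Gamma(\sigma_0)$. Let $\sigma_0\to0$ or $\sigma_0\to\infty$, respectively.

For $\beta<-1$, use $I(X;Y)\ge I(X;Y\mid\Theta)-I(\Theta;Y\mid X)$. Divide time into intervals of length $m=\log^2P$. On an interval with input energy $\mathcal E$, the initial phase contributes at most $\log(1+\mathcal E/2)$ to the last term. The increments contribute at most $\sigma^2m\mathcal E/2$. Per unit time, the loss is thus at most $m^{-1}\log(1+mP/2)+\sigma^2mP/2$, which tends to zero. ∎

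### C. Discussion

**Remark 1.** The limits $P\to\infty$ and $\sigma\to0$ do not commute. Once $P\sigma^2$ grows as a power of $P$, phase noise hides small perturbations in quadrature to the signal. A band-limited signal is still locally determined by its envelope, up to a constant phase. However, the trace of its Fisher information falls from $2n$ to $n$, which alone costs one bit.

**Remark 2.** For $0<\beta<1$, minimum-phase signals and energy detection achieve capacity up to $o(1)$. At a fixed linewidth, the received phase is needed only for the labels. This is why the whole range of positive linewidths spans exactly one bit.

**Remark 3.** We have not found a closed form for $\gamma$, and the cases $\beta=-1$ and $\beta\ge1$ are not treated. The error term of Theorem 3 is too weak for predictions at practical SNR. The sampling rate in Theorem 2 is not optimized.

## VII. Conclusion

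We have determined the high-SNR capacity of the Wiener phase noise channel, including its constant term, for strictly band-limited inputs and an unrestricted receiver. Every positive linewidth costs at least a universal constant $\gamma$, which lies between $1$ and $2.21$ bits per unit bandwidth. Increasing the linewidth costs at most one more bit, and this amount is approached. Computing $\gamma$ accurately remains open.

## Appendix A: Proof of Lemma 1

*The formula.* Write $f=\mu^2|\Phi_d|^2$ with $\mu>0$. By Proposition 1,
$$
\det G_f=(4\mu^2)^{-(2d+1)}R^{-1}.
$$
To compute $\mathrm df$, let $m\in\mathcal T$ be the projection of $1/f$, and let $m_k=\int z^k/f\,\mathrm dt$. The derivative of $f\mapsto m$ is minus the Toeplitz matrix of $f^{-2}$. Proposition 1 applied to $\Phi_d^2$ gives
$$
\mathrm dm=\mu^{-4(2d+1)}R^{-4}\,\mathrm df .
$$

On the other hand, $\mathrm dm=2^d\,\mathrm dm_0\prod_{k\ge1}\mathrm d^2m_k$ and $m_0=\mu^{-2}\prod_k(1-|\alpha_k|^2)^{-1}$. The relation $\int\Phi_k/f\,\mathrm dt=0$ shows that
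$$
m_k=-\alpha_k\,\mu^{-2}\prod_{i\ge k}(1-|\alpha_i|^2)^{-1}+(\text{a function of }m_0,\dots,m_{k-1}).
$$
The coefficient of $-\alpha_k$ equals $m_0\prod_{i<k}(1-|\alpha_i|^2)$, so the map $(m_0,\alpha)\mapsto m$ is triangular. Therefore
$$
\mathrm dm=2^{d+1}\mu^{-4d-3}R^{-2}\,\mathrm d\mu\prod_k\frac{\mathrm d^2\alpha_k}{1-|\alpha_k|^2}.
$$
Combining the three formulas,
$$
\mathrm d\nu=2^{-d}\mu^{2d}\,\mathrm d\mu\prod_{k=1}^d(1-|\alpha_k|^2)^{3k/2-1}\,\mathrm d^2\alpha_k .
$$
The $k$th factor has total mass $2\pi/(3k)$. Integrating over $\mu\le1/\|\Phi_d\|$ gives (8).

*The bounds.* We have $J_x[z^k]+J_x[jz^k]=1$, so $\operatorname{tr}J_x=n$. Hence
$$
\det{}'J_x\le\Big(\frac n{2n-1}\Big)^{2n-1}=O(4^{-n}).
$$
Applying (5) to $\mathbb B$ gives $Z_n(0)=O(2^{-n})$, which is the first inequality in (9).

For the last inequality, put $q=n-\frac12$ and $b_k=3k/2$. Change the law of $|\alpha_k|^2$ to $\mathrm{Beta}(1,b_k+q)$. The relative entropy of the new law is
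$$
\sum_k\Big[\log\Big(1+\frac q{b_k}\Big)-\frac q{b_k+q}\Big].
$$
Under the new law, (7) gives
$$
\log\mathsf E\|\Phi_d\|^2=\sum_k\log(1+\mathsf E|\alpha_k|^2)\le\sum_k\frac1{b_k+q}.
$$
Two applications of Jensen's inequality show that, under the original law,
$$
\log\mathsf E\|\Phi_d\|^{-2q}\ge-\sum_k\log(1+q/b_k).
$$
Consequently,
$$
\limsup_n\Gamma_n(\infty)\le\log3+\int_0^1\log\Big(1+\frac2{3u}\Big)\mathrm du=\log2+\frac53\log\frac52<3.\qquad∎
$$

## Appendix B: Proofs of Lemmas 3 and 4

For $x\in2\mathbb B$, the polynomials $x$ and $x^\#$ and their first two derivatives are bounded by $n^{O(1)}$ on $|z|\le1+1/n$. We use this repeatedly.

*Lemma 3(a).* In terms of the leading coefficient and the zeros $z_i$, the volume element is $|x_d|^{2d}\prod_{i<k}|z_i-z_k|^2$. Substitute $z_i=1/\bar a_i$ for the zeros outside the disk. In the coordinates (2), this gives
$$
\mathrm dx=|\mu|^d\Big(\prod_i\lambda_i\Big)\,\mathrm d^2\mu\prod_i\mathrm d^2a_i,
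$$
where the $\lambda_i$ are the slopes. We have $|\mu|=\exp\int\log|x|\,\mathrm dt\le2$ and $\lambda_i\le n^{O(1)}$. Each small slope contributes a factor $\eta$. Each root near the circle is confined to an annulus of area at most $2\pi\eta$. There are at most $4^n$ choices of labels and of exceptional roots, and $V_n=e^{-O(n\ell)}$. The claim follows.

*Lemma 3(b).* Suppose that $a$ has label $1$; otherwise use $v^\#$ and $x^\#$. On $|z-a|=\rho$,
$$
|x(z)-v'(a)(z-a)|\le n^{O(1)}\rho^2<\theta\rho .
$$
By Rouché's theorem, $x$ has exactly one zero inside this circle. The corresponding root is within $3\rho$ of $a$, and it has the same label if $1-|a|>\rho$. Taylor's formula shows that every other zero of $v$ is at distance at least $\theta n^{-O(1)}\gg\rho$ from $a$. The partners are therefore distinct. ∎

*Lemma 4.* On the circle, $|p|+|p'|\le n^{O(1)}|x|$. Thus $|x|\ge\eta n^{-O(1)}$ there, and so $1-|a_i|\ge\eta n^{-O(1)}$.

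The roots are exactly the zeros of $p$ in the disk, and $|p'(a_i)|\ge\eta$. Vary $f$ in a direction $h\in\mathcal T$, keeping the labels and $\arg\mu$ fixed. Then $p$ varies by the polynomial $z^dh$, and the first-order variations are
$$
\partial a_i=-\frac{(z^dh)(a_i)}{p'(a_i)},\qquad\partial\log|\mu|=\frac12\int\frac hf\,\mathrm dt .
$$
Logarithmic differentiation of (2) on the circle gives $\|\partial x\|\le(n/\eta)^{O(1)}\|h\|$. Hence $D$ has a right inverse of norm at most $(n/\eta)^{O(1)}$. The eigenvalue bound follows from $J_x\ge D^{\mathsf T}D/(4\max f)$. ∎

## Appendix C: Proof of Lemma 5

We perturb each $v$ at a scale, depending on $v$, at which it has few degenerate directions.

*Step 1: Fades are rare.* Define the Hermitian form
$$
H_v[w]=\int\frac{1\{|v|\le1\}}{|v|}\,|w|^2\,\mathrm dt .
$$
Let $\Sigma(t_1,\dots,t_r)$ be the Gram matrix of the vectors $(e^{2\pi jkt_i})_{0\le k\le d}$. The Cauchy–Binet formula gives
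$$
\det{}_{\mathbb C}(I+H_v)=\sum_{r=0}^n\frac1{r!}\int\det\Sigma\,\prod_{i=1}^r\frac{1\{|v(t_i)|\le1\}}{|v(t_i)|}\,\mathrm dt_1\cdots\mathrm dt_r .
$$
Let the coefficients of $v$ be i.i.d. $\mathcal{CN}(0,1/n)$. The joint density of the $v(t_i)$ is at most $(n/\pi)^r/\det\Sigma$, so the determinants cancel. Since $\int_{|z|\le1}\mathrm d^2z/|z|=2\pi$,
$$
\mathsf E\det{}_{\mathbb C}(I+H_v)\le\sum_r\frac{(2n)^r}{r!}\le e^{2n}.
$$
On $\mathbb B'$, the Gaussian density is at least a constant times $1/(\sqrt nV_n)$. Hence the points with $\det_{\mathbb C}(I+H_v)>e^{13n}$ have volume $O(\sqrt n\,e^{-11n})V_n$.

Discard these points, and also those with $\det\tilde J_v<e^{-22n}$. Together they contribute at most $e^{-9n}V_n$ to the integral. Fix one of the remaining points $v$.

*Step 2: Choice of scale.* Regard both forms as real. Let $r_1(u)$ count the eigenvalues of $H_v$ above $e^u$, and let $r_2(u)$ count those of $\tilde J_v$ below $e^{-u}$. The sum $r=r_1+r_2$ is non-increasing, and Step 1 gives $\int_0^\infty r(u)\,\mathrm du=O(n)$. Thus $\sum u\,r(u)=O(n)$, where $u$ runs over the powers of two.

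The interval $[\ell^{13},\frac14\sqrt{\log P}]$ contains a number of powers of two that is of order $\ell$. For one of them,
$$
u\,r(u)=O(n/\ell). \tag{19}
$$
Put $\delta=e^{-4u}$, so that $\kappa\le\delta\le\rho^4$. Let $x=v+\xi$, with $\xi$ uniform on $[0,\delta]^{2n}$. Then $\|x-v\|\le\rho^3$.

*Step 3: With probability at least $1/2$, $x$ is $\delta^{50}$-regular.* Let $\varepsilon=\delta^{10}$. Suppose that $|p|+|p'|<\delta^{50}$ at a point $z$ of the closed disk. By the product rule, both members of one of the pairs
$$
(x,x'),\qquad(x^\#,(x^\#)'),\qquad(x,x^\#)
$$
have modulus at most $\varepsilon$ at $z$. We pass to a net of $n^{O(1)}\varepsilon^{-2}$ points, at the price of doubling $\varepsilon$.

For the first pair, the map $(x_0,x_1)\mapsto(x(z),x'(z))$ has Jacobian $1$. The probability at each net point is therefore $O(\varepsilon^4/\delta^4)$. The second pair is treated in the same way.

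For the third pair, the map $(x_0,x_d)\mapsto(x(z),\overline{x^\#(z)})$ has real Jacobian $(1-|z|^{2d})^2$. If $|z|\le1-\sqrt\varepsilon$, the probability at each net point is $O(\varepsilon^3/\delta^4)$. Otherwise, $|x|\le n^{O(1)}\sqrt\varepsilon$ at one of $O(\varepsilon^{-1/2})$ fixed points of the circle, and each such event has probability at most $n^{O(1)}\varepsilon/\delta^2$.

The total probability is at most $n^{O(1)}\sqrt\varepsilon/\delta^4=n^{O(1)}\delta=o(1)$.

*Step 4: Comparison of the determinants.* On the circle, $|\xi|\le2n\delta$, and so
$$
\Big|\frac x{|x|}-\frac v{|v|}\Big|^2\le\frac{8n\delta}{|v|}.
$$
We also have $\big(\kappa^2/(|v|^2+\kappa^2)\big)^2\le\kappa/|v|$. Using $(p_1+p_2)^2\ge(1-\frac1n)p_1^2-np_2^2$ for real $p_1,p_2$, we obtain
$$
J_x\ge\Big(1-\frac1n\Big)\tilde J_v-9n^2\delta\,(I+H_v).
$$
On a subspace of codimension $r_1(u)$, the subtracted term is at most $e^{-u}/n$. Order the eigenvalues decreasingly. The min-max principle gives
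$$
\lambda_i(J_x)\ge\Big(1-\frac2n\Big)\lambda_{i+r_1(u)}(\tilde J_v),\qquad i\le2n-r(u).
$$
If $x$ is $\delta^{50}$-regular, the remaining factors of $\det'J_x$ are each at least $e^{-O(u)}$, by Lemma 4. The omitted eigenvalues of $\tilde J_v$ are at most $1+\kappa$. By (19),
$$
\det{}'J_x\ge e^{-O(n/\ell)}\det\tilde J_v .
$$

*Step 5: Integration.* Steps 3 and 4 show that
$$
g(v)\sqrt{\det\tilde J_v}\le e^{O(n/\ell)}\sum_u\mathsf E_\xi\Big[\big(1_{\mathcal R}\,g^+\sqrt{\det{}'J}\,\big)(v+\xi)\Big],
$$
where the sum is over the $O(\ell)$ admissible scales. Integrating over $v$ and using translation invariance proves the lemma. ∎

## Appendix D: Proof of Lemma 6

Let $\vartheta=n^{-1/3}$, $\Delta=\vartheta n$ and $q=\lceil\log P\rceil$. Let $k$ be the probability density proportional to $\mathrm{sinc}^{2q}(\vartheta t/2q)$, where $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$. Its spectrum lies in $[-\vartheta/2,\vartheta/2]$, and $k(t)\le(q/(\vartheta|t|))^{2q}$.

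For an interval $I$, let $\psi_I$ be the convolution of $k$ with the indicator of $I$ enlarged by $\Delta$ on each side. Since $q/(\vartheta\Delta)\to0$, for large $P$ we have:

- $0\le\psi_I\le1$ everywhere;
- $1-\psi_I\le P^{-10}$ on $I$;
- $\psi_I\le P^{-10}(1+s)^{-2}$ at distance $2\Delta+s$ from $I$, for $s\ge0$.

Both constructions below use a period $T_0=n(1+O(\vartheta))$. After time is rescaled, this changes $\sigma$ by a factor $1+O(\vartheta)$. By (6), it changes $\Gamma_n$ by $O(\vartheta)$. We apply Theorems 1 and 2 with a slightly larger $b$. Note that $\vartheta\log P=o(1/\ell)$.

*Achievability.* Take $T_0=n/(1-\vartheta)$. Place intervals $I$ of length $T_0$ in $[0,T]$, separated by gaps of length $4\Delta$. For each interval, draw an independent input from Theorem 2. Extend it periodically, center its band at zero, and multiply it by $\sqrt{(1-\vartheta)P}$. Call the result $X_I$, and send
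$$
X=\sum_I\psi_IX_I.
$$
Its spectrum lies in $[-\frac12,\frac12]$. Since $\mathsf E|X_I(t)|^2\le(1-\vartheta)P$, it meets the power constraint for large $T$.

By independence, the total information is at least the sum of the informations on the individual intervals. On $I$, the signals $X$ and $X_I$ differ by $O(P^{-9})$. By Lemma 2, each interval carries the information guaranteed by Theorem 2, up to $o(1)$. There are $(T/n)(1-O(\vartheta))$ intervals, which proves the lower bounds on $\mathcal C$.

*Converse.* Take $T_0=(n-1)/(1+\vartheta)$. Cover $[0,T]$ by consecutive intervals $I$ of length $T_0-4\Delta$, and let the receiver observe all of them. For an admissible $X$, let $X_I$ be the $T_0$-periodization of $X\psi_I$. It has at most $n$ consecutive harmonics. Up to a known frequency shift, it is therefore a block input. Let $\mathcal E_I$ be its energy per period.

The bounds on $\psi_I$ and the Cauchy–Schwarz inequality give
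$$
\sum_I\mathsf E\int_I|X-X_I|^2\,\mathrm dt=O(P^{-19}T).
$$
Up to the same aliasing error, $\mathcal E_I$ is at most the energy of $X$ on $I$ enlarged by $2\Delta$ on each side. Averaging over the offset of the partition, we may choose the offset so that
$$
\sum_I\mathsf E\,\mathcal E_I\le PT\,(1+O(\vartheta)). \tag{20}
$$
By Lemma 2, replacing $X$ by $X_I$ on each $I$ changes the information by $O(P^{-9}T)$.

Next, rotate the output on each interval by an independent uniform phase $U_I$, and call the result $Y^\circ$. The information lost is
$$
I(X;U\mid Y^\circ)\le I(U;Y^\circ\mid X,\Theta)\le\sum_I\mathsf E\log(1+\mathcal E_I/2)=O\Big(\frac{T\log P}n\Big).
$$
Given the input, the intervals are now independent block channels, each observed on part of its period.

Let $\Gamma_n^*$ be $\Gamma_n(\sigma)$ or $\Gamma_n(0)$, according to the bound being proved. For every $P'>0$,
$$
\frac1n\mathcal C_n(P',\sigma)\le\log\frac P2-\Gamma_n^*+\frac{P'}P-1+O(1/\ell). \tag{21}
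$$
For $e^{-5}\le P'/P\le e^5$, this follows from Theorem 1 and $\log t\le t-1$. Outside that range, it follows from $\mathcal C_n\le n\log(1+P'/2)$ and $\Gamma_n^*\le3$.

Finally, reveal the integers $m_I=\lfloor\mathcal E_I/P\rfloor+1$. By (20), their total entropy is $O(T\ell/n)$. Given $m_I$, apply (21) with $P'=m_IP/n$. Summing over the intervals and using (20),
$$
\mathcal C(P,\sigma)\le\log(P/2)-\Gamma_n^*+O(1/\ell).\qquad∎
$$
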